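# Bilevel problems over polyhedra with multiple lower level optima: extreme points and faces of least dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Calvete, Galé, Dempe and Lohse proved that a feasible bilevel problem over polyhedra with quasiconcave objective functions is solved at an extreme point of its bounded constraint region, provided that the lower level solution is always unique. We determine what replaces this theorem when uniqueness is dropped, for continuous objective functions and under the optimistic approach. First, uniqueness is only needed at the optimal solutions of the bilevel problem. Second, let the objective functions be defined on an open convex set and be nowhere locally constant (the lower level one as a function of the lower level variables). Then the extreme point property holds over all polytopes if and only if the upper level function is quasiconcave and the lower level function orders the follower's decisions as one fixed linear form does. Third, let the upper level function be quasiconcave and the lower level function be a given quasiconcave function $g$, with open convex domain, composed with an affine map. We compute exactly the least $d$ such that every feasible problem of this kind with $n$ upper level variables is solved on a face of dimension at most $d$. If $g$ is differentiable without stationary points, $d$ is $0$, $1$ or $n$. For a linear fractional lower level, an edge always suffices.

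**Keywords** Bilevel programming · Quasiconcave · Extreme point · Face · Linear fractional

**Mathematics Subject Classification** 90C26 · 90C30 · 90C32

## 1 Introduction

In a bilevel program a leader fixes a vector $x\in\mathbb R^n$, and a follower answers with a vector $y\in\mathbb R^m$ which is optimal for a problem depending on $x$. Here $n,m\ge1$. The leader anticipates this answer and so faces the problem

$$\min_{x,y}\ f_1(x,y)\quad\text{s.t.}\quad (x,y)\in R, \tag{1a}$$

where $y$ solves

$$\min_{y}\ f_2(x,y)\quad\text{s.t.}\quad (x,y)\in S. \tag{1b}$$

In this paper $R$ and $S$ are polyhedra, and $T=R\cap S$ is the constraint region. We take the optimistic approach, in which the leader chooses among the follower's optimal solutions. Dempe [7] gives a general account of the subject. Basu et al. [1] and Bolte et al. [3] describe the sets and functions which linear and polynomial bilevel programs can represent.

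For a single level, quasiconcavity is exactly the condition under which a continuous function attains its minimum over every polytope at a vertex [10]. For two levels, Savard [12] showed that linear problems are solved at an extreme point of $T$. Calvete and Galé [4] obtained this property for quasiconcave objective functions when the follower's solution is always unique. Calvete, Galé, Dempe and Lohse [6] extended it to upper level constraints involving $y$, showed that quasiconcavity is necessary, and gave an example in which the property fails without uniqueness. Their Theorems 3 and 4 are the closest earlier results known to us. Results of this kind underlie enumerative methods for linear fractional problems [2,5].

The aim of this paper is to remove the uniqueness assumption. We first prove that it suffices to impose it at the optimal solutions. Next, for nowhere locally constant objective functions on an open convex set, we characterize the pairs $(f_1,f_2)$ which have the extreme point property over all polytopes. The follower must then behave as a linear one.

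For other followers, extreme points have to be replaced by faces, and our main result gives their dimension. It concerns problems with $f_1$ quasiconcave and $f_2=g\circ L$, where $L$ is affine and $g$ is continuous and quasiconcave on an open convex set. For every such $g$ and every $n$, we express the worst case dimension exactly in terms of the upper level sets of $g$. It is $1$ for linear fractional functions, $\min\{n,k-1\}$ for minima of $k$ affine functions, and $n$ for products of two positive affine functions. The upper estimate uses two known ideas: the reverse convex view of a linear lower level, as in Tuy et al. [13], and the dimension count behind the edge property of Hillestad and Jacobsen [8,9].

Section 2 gives the setting and two examples. Section 3 deals with the extreme point property. Section 4 proves the formula for the dimension, and Sect. 5 contains some final remarks.

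## 2 Location of an optimal solution of the bilevel problem

Write $z=(x,y)$ and $S(x)=\{y:(x,y)\in S\}$, and let $S_1$ and $T_1$ be the projections of $S$ and $T$ onto $\mathbb R^n$. Throughout, $T$ is nonempty and bounded, the sets $S(x)$ are bounded, $f_1$ is continuous on $T$ and $f_2$ is continuous on $S$. Let $M(x)$ be the set of optimal solutions of (1b). Problem (1) consists of minimizing $f_1$ over the inducible region

$$\mathrm{IR}=\{(x,y)\in T: y\in M(x)\}.$$

The nonempty sections of a polyhedron depend Lipschitz continuously on the parameter in the Hausdorff metric [14]. Hence, by Berge's maximum theorem, the optimal value of (1b) is continuous on $S_1$ and $M$ is upper semicontinuous. Thus IR is compact, and (1) has an optimal solution whenever $\mathrm{IR}\ne\emptyset$. The next examples show where it can lie.

*Example 1* Let $R=S=[-1,1]\times[0,1]$, $f_1=x-2y$ and $f_2=x/(1+y)$. Then $M(x)=\{0\}$ for $x<0$, $M(0)=[0,1]$ and $M(x)=\{1\}$ for $x>0$. The only optimal solution is $(0,1)$, the midpoint of an edge.

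*Example 2* Let $f_1=x_1+x_2-2y_1-2y_2+y_3$ and $f_2=\min\{y_1,y_2,y_3\}$, and let $R=S$ be given by

$$-1\le x_i\le1,\quad x_i\le y_i\le2\quad(i=1,2),\qquad 0\le y_3\le2.$$

If some $x_i$ is negative, the follower makes $y_1$ or $y_2$ negative, so $f_1>-6$. If $x\ge0$, then $f_1\ge-8$, with equality only at the feasible point $x=0$, $y=(2,2,0)$. This point is in the relative interior of a two-dimensional face.

For $z\in T$, let $V(z)$ be the subspace of vectors $v$ such that $z+tv\in T$ for all small $|t|$. Its dimension $d(z)$ is the dimension of the smallest face of $T$ containing $z$. We call the extreme points of $\operatorname{conv}\mathrm{IR}$ *corners*. They belong to IR and do not depend on $f_1$.

**Lemma 1** *Let IR be nonempty.*

(a) *If $f_1$ is quasiconcave on $T$, some corner is optimal.*

(b) *For each corner $z$ there is a linear $f_1$ for which (1) has exactly one optimal solution $z'$, and $d(z')\ge d(z)$.*

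*Proof* An optimal solution is a convex combination of corners [11, Corollary 18.5.1]. By quasiconcavity, one of them is also optimal. For (b), every corner is a limit of exposed points $z'$ of $\operatorname{conv}\mathrm{IR}$ [11, Theorem 18.6]. If $z'$ is close to $z$, the constraints active at $z'$ are active at $z$, so $d(z')\ge d(z)$. □

We also need an elementary property of quasiconcave functions.

**Lemma 2** *Let $g$ be continuous and quasiconcave on an open convex set. If $g(w)=\alpha$ and $w$ is interior to $\{g\ge\alpha\}$, then $g^{-1}(\alpha)$ has interior points.*

*Proof* The set $\{g>\alpha\}$ is open, convex and possibly empty, and it does not contain $w$. So it lies on one side of a hyperplane through $w$. On the opposite half of a small ball centered at $w$ we have $g=\alpha$. □

## 3 Bilevel problems with an optimal extreme point

Theorem 3 in [6] gives an optimal extreme point when IR is nonempty and the following assumptions hold:

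(A1) The follower has exactly one optimal solution for each $x\in S_1$.

(A2) The function $f_1$ is quasiconcave on $T$, and so is $f_2(x,\cdot)$ on $S(x)$ for each $x\in T_1$.

We replace (A1) by conditions attached to a point $z^*=(x^*,y^*)\in\mathrm{IR}$. Recall that $h$ is *semistrictly quasiconcave* if $h(y)>h(y')$ implies $h>h(y')$ on the open segment between $y$ and $y'$.

(B1) $M(x^*)=\{y^*\}$.

(B2) The functions $f_2(x,\cdot)$, $x\in T_1$, are semistrictly quasiconcave on $S(x)$, and $\operatorname{dist}(y^*,M(x))\to0$ as $x\to x^*$ in $T_1$.

**Lemma 3** *Under (A2), a corner $z^*$ which satisfies (B1) or (B2) is an extreme point of $T$.*

*Proof* Suppose that $0\ne v\in V(z^*)$, and put $z(t)=(x(t),y(t))=z^*+tv$. For small $|t|$, every inequality of $S$ which is active at $z^*$ is active at $z(t)$.

We claim that there are points $y'(t)\in M(x(t))$, tending to $y^*$ as $t\to0$, such that the smallest face $\Phi(t)$ of $S(x(t))$ containing $y'(t)$ is contained in $M(x(t))$. Under (B1), take an optimal vertex of $S(x(t))$. It exists by (A2) and tends to $y^*$ by upper semicontinuity.

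Under (B2), take a point of $M(x(t))$ nearest to $y^*$. Any other point of $\Phi(t)$ is an endpoint of a segment in $\Phi(t)$ which has $y'(t)$ in its relative interior. By quasiconcavity one endpoint is optimal, and by semistrict quasiconcavity so is the other. This proves the claim.

For small $|t|$, the inequalities active at $(x(t),y'(t))$ are active at $z^*$, and hence at $z(t)$. Therefore $y(t)\in\Phi(t)$ and $z(t)\in\mathrm{IR}$ for both signs of $t$. This is impossible at a corner. □

**Theorem 1** *Assume that IR is nonempty, that (A2) holds, and that every optimal corner satisfies (B1) or (B2). Then an extreme point of $T$ is an optimal solution of (1).*

*Proof* Combine Lemmas 1(a) and 3. □

*Remark 1* Since (A1) implies (B1) everywhere, Theorem 1 contains Theorem 3 in [6]. It also covers linear followers with multiple optima. Indeed, if $f_2=c^\top y$ has optimal value $\varphi(x)$, then $M(x)$ is the section of the polyhedron $\{(x,s,y):(x,y)\in S,\ c^\top y\le s\}$ at $(x,\varphi(x))$. It is therefore continuous in $x$, and (B2) holds.

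We now ask which objective functions have the extreme point property with no assumption on $M$. For $C\subseteq\mathbb R^{n+m}$, write $C(x)=\{y:(x,y)\in C\}$.

**Theorem 2** *Let $f_1$ and $f_2$ be continuous on a nonempty open convex set $C$. Assume that $f_1$ is not constant on any nonempty open subset of $C$, and that no $f_2(x,\cdot)$ is constant on a nonempty open subset of $C(x)$. The following statements are equivalent.*

(a) *For all polytopes $R,S\subset C$ with $\mathrm{IR}\ne\emptyset$, an extreme point of $T$ is an optimal solution of (1).*

(b) *The function $f_1$ is quasiconcave on $C$, and there is $c\in\mathbb R^m\setminus\{0\}$ such that*

$$f_2(x,y)\le f_2(x,y')\iff c^\top y\le c^\top y'\qquad\text{for all }(x,y),(x,y')\in C. \tag{2}$$

*Proof* Under (b), IR is the inducible region of the problem with lower level function $c^\top y$. So (a) follows from Remark 1. Conversely, assume (a).

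*Step 1: quasiconcavity.* As in [6], let $R=S$ be a segment. If $x$ is constant on it, IR consists of the minimizers of $f_2$ and must contain an endpoint. Thus each $f_2(x,\cdot)$ is quasiconcave. If $x$ is not constant on it, then $\mathrm{IR}=S$, and $f_1$ attains its minimum at an endpoint. Such segments approximate all segments in $C$, so $f_1$ is quasiconcave.

*Step 2: comparing preferences at two points.* For $e\in\mathbb R^m$, write $\hat e=(0,e)$. For $z\in C$, consider the inequality

$$f_2(z+s\hat e)\ge f_2(z),\qquad\text{where } s>0 \text{ and } z+s\hat e\in C. \tag{3}$$

Let $A(z)$ be the set of $e$ for which it holds for some such $s$, and $A^*(z)\subseteq A(z)$ the set of $e$ for which it holds for all such $s$. Since $C$ is open, the graph of $A^*$ is closed in $C\times\mathbb R^m$.

For $z,z'\in C$, write $z'\prec z$ if $x'\ne x$ and some point $z(t)=z+t(z-z')\in C$ with $t>0$ satisfies $f_1(z(t))>f_1(z)$. This relation is open in $C\times C$. We claim that

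$$z'\prec z\ \Longrightarrow\ A(z)\subseteq A^*(z'). \tag{4}$$

Let $e\ne0$ and $s$ satisfy (3), and let $s'>0$ be such that $z'+s'\hat e\in C$. For small $\tau>0$, the point $z(\tau)$ is interior to the convex set $\{f_1\ge f_1(z)\}$. Hence $f_1(z(\tau))>f_1(z)$ by Lemma 2. Define

$$R=\{z(t):-1\le t\le\tau\},\qquad S=\{z(t)+\sigma\hat e:-1\le t\le\tau,\ 0\le\sigma\le s+t(s-s')\}.$$

For small $\tau$, the set $S$ is a trapezoid in $C$ and $T=R$. Since $x'\ne x$, each section of $S$ corresponds to one value of $t$. By (3) and quasiconcavity, $z\in\mathrm{IR}$. So the endpoint $z(\tau)$ of $T$ is not optimal, and by (a) the other endpoint $z'$ is. In particular $z'\in\mathrm{IR}$, which gives $f_2(z'+s'\hat e)\ge f_2(z')$. This proves (4).

*Step 3: each $A^*(z)$ is a half-space.* Let $z'\prec z$ and $e\in\mathbb R^m$. For small $s>0$ we also have $z'\prec z+s\hat e$. Either $e\in A(z)$ or $-e\in A(z+s\hat e)$, so (4) yields

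$$A^*(z')\cup(-A^*(z'))=\mathbb R^m. \tag{5}$$

The maximizers of $f_1$ form a convex set without interior points, so they lie in a hyperplane $H$. Every $z\in C\setminus H$ is a limit of points $z'\prec z$. To see this, choose $z^+$ with $f_1(z^+)>f_1(z)$ and $x^+\ne x$, and take $z'=z-t(z^+-z)$ with small $t>0$. Thus (5) holds on a dense subset of $C$ and, as the graph of $A^*$ is closed, on all of $C$.

By Lemma 2, for each $z=(x,y)\in C$ the point $y$ is not interior to the convex set $\{f_2(x,\cdot)\ge f_2(z)\}$. Hence $A^*(z)\subseteq\{e:c(z)^\top e\ge0\}$ for some unit vector $c(z)$. By (5) and closedness, equality holds. So $c(z)$ is unique, and the closed graph makes it continuous in $z$.

*Step 4: the half-space is constant.* By (4), $z'\prec z$ implies $c(z')=c(z)$. Since the relation is open, $c(\cdot)$ is locally constant on $C\setminus H$. This dense set has at most two components, so by continuity $c(\cdot)$ equals a constant $c$ on $C$.

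Thus $c^\top y\le c^\top y'$ implies $f_2(x,y)\le f_2(x,y')$. If the first inequality were strict and the second an equality, $f_2(x,\cdot)$ would be constant on the nonempty open set $\{u\in C(x):c^\top y<c^\top u<c^\top y'\}$. This is excluded, and (2) follows. □

*Remark 2* The nonconstancy assumption cannot simply be omitted. On $\mathbb R^2$, the pair $f_1=x$, $f_2=\max\{x,0\}\,y$ violates (2) but satisfies (a). Indeed, if $T$ meets $\{x\le0\}$, a vertex with least $x$ is optimal. Otherwise the follower behaves as a linear one on $T$.

## 4 Bilevel problems with an optimal solution on a face of low dimension

Let $g$ be continuous and quasiconcave on a nonempty open convex set $W\subseteq\mathbb R^r$. Let $\mathcal B_n(g)$ be the class of problems (1) with $n$ upper level variables in which IR is nonempty, $f_1$ is quasiconcave on $T$, and

$$f_2(x,y)=g(L(x,y))\quad\text{for an affine map $L$ with } L(S)\subseteq W. \tag{6}$$

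No assumption is made on $M$. Every continuous $f_2$ which is jointly quasiconcave on an open convex set containing $S$ has the form (6), with $L$ the identity.

Let $\delta_n(g)$ be the least $d$ such that each problem in $\mathcal B_n(g)$ has an optimal solution on a face of $T$ of dimension at most $d$. By Lemma 1, it is the supremum of $d(z)$ over all corners $z$ of these problems.

Put $K_\alpha=\{w\in W:g(w)\ge\alpha\}$, and let $\Lambda$ be the set of $\alpha\in g(W)$ for which $K_\alpha$ has interior points. This set is nonempty and contains every value of $g$ except possibly its maximum. For $\alpha\in\Lambda$, let $k(\alpha)\in\{0,1,\dots,\infty\}$ be the least number of closed half-spaces whose intersection with $W$ is $K_\alpha$. We distinguish two kinds of values $\alpha\in\Lambda$.

1. The value $\alpha$ is *thick* if $\alpha<\sup g$ and $g^{-1}(\alpha)$ has interior points.
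2. The value $\alpha$ is *affine* if $k=k(\alpha)$ is finite and positive, and there are nonconstant affine functions $\ell_1,\dots,\ell_k$, an open interval $J$ with $\alpha\in J\subseteq g(W)$, and a continuous strictly increasing function $\theta$ on $J$ such that

$$k(\beta)=k\quad\text{and}\quad K_\beta=\{w\in W:\ell_i(w)\ge\theta(\beta),\ i=1,\dots,k\}\qquad\text{for all }\beta\in J. \tag{7}$$

In words, near an affine value $g$ is an increasing transformation of a minimum of $k$ affine functions. Such a value is not thick. Define

$$\Delta_n(\alpha)=\begin{cases}\min\{n,k(\alpha)-1\}&\text{if $\alpha$ is affine,}\\ \min\{n,k(\alpha)\}+1&\text{if $\alpha$ is thick,}\\ \min\{n,k(\alpha)\}&\text{otherwise.}\end{cases} \tag{8}$$

We will prove that $\delta_n(g)$ is the largest of these numbers. By Lemma 2,

$$\operatorname{int}K_\alpha=\{g>\alpha\}\qquad\text{if $\alpha\in\Lambda$ is not thick and }\alpha<\sup g. \tag{9}$$

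A boundary point $w\in W$ of $K_\alpha$ is *smooth* if $K_\alpha$ has exactly one supporting half-space at $w$. This half-space is then called *tangent*. The next lemma adapts standard facts to sets which are only closed relative to $W$.

**Lemma 4** *Let $\alpha\in\Lambda$ and $K=K_\alpha$.*

(a) *The set $K$ is the intersection of $W$ with the tangent half-spaces, and every finite description of $K$ in $W$ by closed half-spaces includes all of them. Thus their number is $k(\alpha)$.*

(b) *If $w$ is smooth with inner normal $a$, and $a^\top e>0$, then $w+te\in\operatorname{int}K$ for small $t>0$.*

(c) *The midpoint of two smooth points with different tangent half-spaces is in $\operatorname{int}K$.*

*Proof* (a) Assume that $0\in\operatorname{int}K$, and let $\gamma$ be the gauge of $K$. If $u\in W\setminus K$, then $\gamma(u)>1$. Choose points $u_j\to u$ at which $\gamma$ is differentiable [11, Theorem 25.5]. For large $j$, the point $u_j/\gamma(u_j)$ is in $W$ and is smooth, with tangent half-space $\{w:\nabla\gamma(u_j)^\top w\le1\}$. The gradients are bounded and $\nabla\gamma(u_j)^\top u_j=\gamma(u_j)$, so these half-spaces eventually exclude $u$. Moreover, in a finite description some inequality is active at each smooth point, and it must define the tangent half-space there.

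(b) Otherwise the ray from $w$ in direction $e$ misses $\operatorname{int}K$. Separating the two sets gives a second supporting half-space at $w$.

(c) Neither point is on the tangent hyperplane at the other, since it would then have two supporting half-spaces. By (b), the open segment between them meets $\operatorname{int}K$, and hence is contained in it. □

**Lemma 5** *Let $\Delta=\max_{\alpha\in\Lambda}\Delta_n(\alpha)$. Every corner $z^*$ of a problem in $\mathcal B_n(g)$ satisfies $d(z^*)\le\Delta$.*

*Proof* Put $w^*=L(z^*)$, $\alpha=g(w^*)$, $V=V(z^*)$ and $P(x)=\{L(x,y):y\in S(x)\}$. Then $P(x^*)\subseteq K_\alpha$. For $v=(v_x,v_y)\in V$, write

$$z(t)=z^*+tv,\qquad x(t)=x^*+tv_x,\qquad w(t)=L(z(t))=w^*+tL_0v,$$

where $L_0$ is the linear part of $L$. Fix $\tau>0$ such that $z(t)\in T$ whenever $\|v\|\le1$ and $|t|\le\tau$. Only such $v$ and $t$ are considered below. If $P(x(t))\subseteq K_\beta$ and $g(w(t))\le\beta$ for some $\beta$, then $z(t)\in\mathrm{IR}$. Since $z^*$ is a corner, this can happen for all small $|t|$ only if $v=0$.

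For $a\in\mathbb R^r$, the function $\varphi_a(x)=\min\{a^\top w:w\in P(x)\}$ is polyhedral convex on $S_1$. So it has a subgradient $p(a)$ at $x^*$ [11, Theorem 23.10], and

$$a^\top w\ge\varphi_a(x^*)+t\,p(a)^\top v_x\qquad\text{for all }w\in P(x(t)). \tag{10}$$

Taking $w=w(t)$ and both signs of $t$, we obtain

$$a^\top w^*=\varphi_a(x^*)\ \Longrightarrow\ a^\top L_0v=p(a)^\top v_x\quad\text{for all }v\in V. \tag{11}$$

For $\beta\in\Lambda$ with $\beta\le\alpha$, define a subspace $V_\beta\subseteq V$ as follows. If $k(\beta)\ge n$, impose $v_x=0$. Otherwise, impose $p(a_i)^\top v_x=0$ for the inner normals $a_i$ of the $k(\beta)$ tangent half-spaces of $K_\beta$. The codimension of $V_\beta$ in $V$ is at most $\min\{n,k(\beta)\}$. By (10),

$$P(x(t))\subseteq K_\beta\qquad\text{for }v\in V_\beta. \tag{12}$$

*Case 1: $\alpha\in\Lambda$ and $\alpha=\sup g$.* Here $g(w(t))\le\alpha$ always holds. So $V_\alpha=\{0\}$ and $d(z^*)\le\min\{n,k(\alpha)\}$.

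*Case 2: $\alpha$ is thick.* Choose $a$ such that $a^\top(w-w^*)>0$ on the open convex set $\{g>\alpha\}$. If $v\in V_\alpha$ and $a^\top L_0v=0$, then $g(w(t))\le\alpha$, so $v=0$. Hence $d(z^*)\le\min\{n,k(\alpha)\}+1$.

*Case 3: $\alpha<\sup g$ and $\alpha$ is not thick.* By (9), $w^*$ is a boundary point of $K_\alpha$. Let $a$ be the inner normal of a supporting half-space at $w^*$, chosen among the $a_i$ if $k(\alpha)<n$. Then $a^\top w^*=\varphi_a(x^*)$, and (11) gives $a^\top L_0v=0$ for $v\in V_\alpha$. Thus $w(t)\notin\operatorname{int}K_\alpha$ and $g(w(t))\le\alpha$. Again $V_\alpha=\{0\}$ and $d(z^*)\le\min\{n,k(\alpha)\}$.

Suppose in addition that $\alpha$ is affine. Let $a_i$ now be the gradient of $\ell_i$ in (7), numbered so that $\ell_1(w^*)=\theta(\alpha)$. Impose on $v\in V$ the $k-1$ equations which make all the numbers $p(a_i)^\top v_x$ equal, and call their common value $\sigma$. For small $|t|$ there is $\beta\in J$ with $\theta(\beta)=\theta(\alpha)+t\sigma$. By (10), $P(x(t))\subseteq K_\beta$. By (11), $\ell_1(w(t))=\theta(\beta)$, so $w(t)\notin\operatorname{int}K_\beta$ and $g(w(t))\le\beta$. Hence $v=0$, and $d(z^*)\le k-1$ as well.

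*Case 4: $\alpha\notin\Lambda$.* Then $\alpha=\max g$, and all $\beta<\alpha$ close to $\alpha$ are in $\Lambda$.

Suppose first that $\min\{n,k(\beta_j)\}\le\Delta$ along a sequence $\beta_j\uparrow\alpha$. If $d(z^*)>\Delta$, there are unit vectors $v^j\in V_{\beta_j}$, and we may assume that $v^j\to v$. By (12), the follower's optimal value at $x^*+tv^j_x$ is at least $\beta_j$ for $|t|\le\tau$. By continuity, its value at $x^*+tv_x$ is $\alpha$. So $z(t)\in\mathrm{IR}$ for $|t|\le\tau$, a contradiction.

Otherwise, $\min\{n,k(\beta)\}>\Delta\ge\Delta_n(\beta)$ on an interval $(\beta_0,\alpha)$. By (8), every $\beta$ in this interval is affine, with $k(\beta)=k:=\Delta+1$. By (7) and Lemma 4(a), the set of unit inner normals of the tangent half-spaces of $K_\beta$ is locally constant in $\beta$. So it is a fixed set $\{a_1,\dots,a_k\}$. Intersecting the sets $K_\beta$, we get

$$K_\alpha=\{w\in W:a_i^\top w\ge b_i,\ i=1,\dots,k\}$$

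for suitable $b_i$. As $K_\alpha$ has no interior points, the normals of the inequalities active at $w^*$ are linearly dependent. By (11), the $k$ forms $v\mapsto p(a_i)^\top v_x$ are then linearly dependent on $V$. Their common kernel has codimension at most $k-1$. For $v$ in this kernel, (10) gives $P(x(t))\subseteq K_\alpha$, so $v=0$. Hence $d(z^*)\le k-1=\Delta$. □

For the reverse inequality, we construct polytopes in which the leader moves several competing decisions of the follower independently. We take $m=r$ and $f_2=g(y)$. We may use any number $q\le n$ of upper level variables, including $q=0$, since the others can be fixed at zero.

Let $\alpha\in\Lambda$, and let $w_0,\dots,w_l\in K_\alpha$ be points whose pairwise midpoints are in $\operatorname{int}K_\alpha$. Let $B_0,\dots,B_l$ be $r\times q$ matrices, and let $Q\subset\mathbb R^r$ be a polytope containing $0$. For $\eta>0$, put $X=[-\eta,\eta]^q$ and

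$$\begin{aligned}G_0&=\{(x,w_0+B_0x+u):x\in X,\ u\in\eta Q\},\\ G_i&=\{(x,w_i+B_ix):x\in X\},\qquad i=1,\dots,l,\\ S&=\operatorname{conv}(G_0\cup\dots\cup G_l).\end{aligned} \tag{13}$$

Let $G(x)$ be the section of $G_0\cup\dots\cup G_l$ at $x$.

**Lemma 6** *There is a compact set $N\subset\operatorname{int}K_\alpha$ such that, for all small $\eta$ and all $x\in X$,*

$$G(x)\subseteq S(x)\subseteq\operatorname{conv}(G(x)\cup N)\subseteq W.$$

*Proof* Let $N$ be a union of closed balls in $\operatorname{int}K_\alpha$, one centered at each midpoint. Only the middle inclusion needs an argument. A point of $S(x)$ can be written as $y=\sum_i\lambda_i(w_i+B_ix^i+u_i)$. Here the $\lambda_i$ are convex weights, $x^i\in X$, $\sum_i\lambda_ix^i=x$, $u_0\in\eta Q$, and $u_i=0$ for $i\ge1$. Put $y^i=w_i+B_ix+u_i\in G(x)$. Since $x^i-x=\sum_j\lambda_j(x^i-x^j)$,

$$y=\sum_i\lambda_i^2\,y^i+\sum_{i<j}2\lambda_i\lambda_j\,\frac{y^i+y^j+(B_i-B_j)(x^i-x^j)}{2}.$$

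This is a convex combination. Each fraction is within $O(\eta)$ of $(w_i+w_j)/2$, uniformly, and so is in $N$ for small $\eta$. □

**Lemma 7** *Let $\alpha\in\Lambda$ and $k=k(\alpha)$. Then:*

(a) $\delta_n(g)\ge\min\{n,k-1\}$;

(b) $\delta_n(g)\ge\min\{n,k\}$ *if $\alpha=\sup g$;*

(c) $\delta_n(g)\ge\min\{n,k\}+1$ *if $\alpha$ is thick.*

*Proof* In (a) we may assume that $k\ge1$, and we put $q=\min\{n,k-1\}$. In (b) and (c), put $q=\min\{n,k\}$. Choose smooth points $w_1,\dots,w_q$ of $K_\alpha$ with different tangent half-spaces and inner normals $a_i$. Let $B_0=0$ and $B_ix=x_ia_i$.

In (a), let $w_0$ be a smooth point with yet another tangent half-space. In (b), let $w_0\in\operatorname{int}K_\alpha$. In both cases take $Q=\{0\}$. In (c), follow a segment, with direction $e$, from an interior point of $g^{-1}(\alpha)$ to a point where $g>\alpha$. Let $w_0$ be its last point with value $\alpha$, and take $Q=[-e,e]$. Then $w_0\in\operatorname{int}K_\alpha$, and $g(w_0+se)>\alpha$ for small $s>0$.

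In all cases $g(w_0)=\alpha$, and Lemma 6 applies by Lemma 4(c). Take $S$ from (13), with $\eta$ small, and $R=G_0$, so that $T=G_0$. Since $G(0)\subseteq K_\alpha$, we have $S(0)\subseteq K_\alpha$ and $(0,w_0)\in\mathrm{IR}$.

Let $(x,y)\in\mathrm{IR}$. Then $g(y)\ge\alpha$, so the points $w_i+x_ia_i$ are in $K_\alpha$. This forces $x\ge0$. In (c), writing $y=w_0+se$, we also have $s\le0$, because $w_0\in S(x)$. These inequalities show that $(0,w_0)$ is a corner. It is in the relative interior of $T$, whose dimension is $q$ in (a) and (b), and $q+1$ in (c). □

It remains to decide when the estimate in (a) can be raised by one.

**Lemma 8** *Let $\alpha\in\Lambda$ be a value which is not thick, with $\alpha<\sup g$ and $k=k(\alpha)\le n$. If $\delta_n(g)\le k-1$, then $\alpha$ is affine.*

*Proof* Note that $k\ge1$. Since $k-1<n$, Lemma 7 shows that $k(\beta)\le k$ for every $\beta\in\Lambda$, and that $\beta$ is not thick if $k(\beta)=k$.

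*Step 1: the test problems.* Choose smooth points $w_1,\dots,w_k$ of $K_\alpha$ with different unit inner normals $a_1,\dots,a_k$, and put $h_i(t)=g(w_i+ta_i)$. By (9) and Lemma 4(b), $h_i(t)-\alpha$ has the sign of $t$ near $0$. Moreover, $h_i$ is nondecreasing near $0$. Indeed, fix $t_0>0$ with $h_i(t_0)>\alpha$. For $t<t'$ close to $0$, quasiconcavity gives $h_i(t')\ge\min\{h_i(t),h_i(t_0)\}=h_i(t)$.

For each $j$, let $S^j$ be the polytope (13) built from $w_1,\dots,w_k$, with $w_j$ in the role of $w_0$. We use $q=k$ and $B_ix=x_ia_i$ for all $i$. As $Q$ we take a polytope $Q_j$ which is a neighborhood of $0$ in the subspace $a_j^\perp$. Fix $\eta$ so small that, for all $i$ and $j$:

- $h_i$ is nondecreasing on $[-\eta,\eta]$, and $h_i(-\eta)<\alpha<h_i(\eta)$;
- $w_j+\eta Q_j\subseteq K_\alpha$;
- for each $x\in X$, the minimum of $g$ on $S^j(x)$ equals its minimum on the corresponding set $G(x)$.

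The second requirement can be met because $K_\alpha$ coincides near $w_j$ with its tangent half-space. The third follows from Lemma 6 and quasiconcavity. Indeed, by (9), $g$ is bounded below on $N$ by a number greater than $\alpha$, while its values on $G(x)$ tend uniformly to $\alpha$ as $\eta\to0$.

Let $J=(\max_ih_i(-\eta),\min_ih_i(\eta))$, so that $\alpha\in J\subseteq\Lambda$. For $\beta\in J$, put

$$t_i(\beta)=\min\{t\in[-\eta,\eta]:h_i(t)\ge\beta\}\in(-\eta,\eta).$$

Fix $j$. Let $U$ be the open interval $\{t\in(-\eta,\eta):h_j(t)\in J\}$. On $U$, define $\rho_i=t_i\circ h_j$ for $i\ne j$, and put

$$Z=\{t\in U:g(w_j+ta_j+u)\ge h_j(t)\text{ for all }u\in\eta Q_j\}.$$

The set $Z$ is closed in $U$ and contains $0$. For $s<s'$ in $U$, consider the problem with $S=S^j$ and

$$R=\{(x,w_j+x_ja_j):x\in X,\ s\le x_j\le s'\}.$$

Here $T=R$, which we identify with a $k$-dimensional box through the coordinates $x$. By the choice of $\eta$, the inducible region becomes

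$$D=\{x\in X:x_j\in Z\cap[s,s'],\ x_i\ge\rho_i(x_j)\text{ for }i\ne j\}.$$

For $t\in Z\cap(s,s')$, let $x^t\in D$ have coordinates $x_j=t$ and $x_i=\rho_i(t)$. This point is interior to the box. As $\delta_n(g)<k$, it is not a corner. In particular,

$$\text{no successive minimization of linear functions over $D$ leaves only such a point }x^t. \tag{14}$$

*Step 2: the normals do not depend on the level.* We claim that $Z=U$. Otherwise, take $t'\in U\setminus Z$, and let $t$ be the point of $Z$ nearest to $t'$ in the closed interval between $0$ and $t'$. Choose $[s,s']\subset U$ with $t'$ as an endpoint and $t$ in its interior. Then $t$ is the largest or the smallest point of $Z\cap[s,s']$. Maximizing or minimizing $x_j$ accordingly, and then minimizing the other coordinates, leaves only $x^t$. This contradicts (14).

Now let $\beta\in J$ and $u_j=w_j+t_j(\beta)a_j$. This is a boundary point of $K_\beta$, and $u_j+\eta Q_j\subseteq K_\beta$ because $Z=U$. So every supporting hyperplane at $u_j$ is orthogonal to $a_j$. Since $w_j+\eta a_j\in K_\beta$, the point $u_j$ is smooth with inner normal $a_j$. This holds for every $j$, and $k(\beta)\le k$. By Lemma 4(a), $k(\beta)=k$ and

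$$K_\beta=\{w\in W:a_i^\top(w-w_i)\ge t_i(\beta),\ i=1,\dots,k\}. \tag{15}$$

In particular, $\beta$ is not thick. For $t_i(\beta)<t<\eta$, the point $w_i+ta_i$ lies strictly between $u_i\in K_\beta$ and $w_i+\eta a_i\in\operatorname{int}K_\beta$. Hence $h_i(t)>\beta$ by (9). It follows that $h_i$ takes each value in $J$ exactly once on $[-\eta,\eta]$. So its inverse $t_i$ is continuous and strictly increasing on $J$, and $\rho_i=t_i\circ t_j^{-1}$.

*Step 3: the half-spaces move proportionally.* Suppose that $\rho_i$ is not concave on $U$. Then there are $s<s'$ in $U$ and an affine function $\mu$ such that $\rho_i-\mu$ vanishes at $s$ and $s'$ and has a negative minimum on $[s,s']$. Minimize over $D$ first $x_i-\mu(x_j)$, then $x_j$, and then the other coordinates. This leaves only a point $x^t$ with $s<t<s'$, contrary to (14).

Thus $t_i\circ t_j^{-1}$ is concave for all $i\ne j$. Its inverse $t_j\circ t_i^{-1}$ is also increasing and concave, so both are affine. Since $t_i(\alpha)=0$, there are $\lambda_i>0$ with $t_i=\lambda_it_1$. Now (15) gives (7), with $\theta=t_1$ and $\ell_i(w)=a_i^\top(w-w_i)/\lambda_i$. □

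We can now prove the main result.

**Theorem 3** *Let $g$ be continuous and quasiconcave on a nonempty open convex set, and let $n\ge1$. Then*

$$\delta_n(g)=\max_{\alpha\in\Lambda}\Delta_n(\alpha).$$

*That is, every problem in $\mathcal B_n(g)$ has an optimal solution on a face of $T$ of at most this dimension. Moreover, there is a problem in $\mathcal B_n(g)$, with $f_1$ linear and $f_2=g(y)$, whose unique optimal solution lies on no face of smaller dimension.*

*Proof* Lemmas 1(a) and 5 give the upper estimate. Let $\alpha\in\Lambda$. If $\alpha$ is affine, thick or equal to $\sup g$, or if $k(\alpha)>n$, Lemma 7 gives $\delta_n(g)\ge\Delta_n(\alpha)$. In the remaining case $\Delta_n(\alpha)=k(\alpha)\le n$, and the same inequality follows from Lemma 8.

The proofs of Lemmas 7 and 8 only use corners of problems with $f_2=g(y)$. So the maximum is attained at such a corner, and Lemma 1(b) gives the last assertion. □

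*Remark 3* The value $\delta_n(g)$ does not decrease if upper level constraints are forbidden. In the problems constructed above, $R\subseteq S$ are polytopes. Add one lower level variable which does not enter $f_2$, and use $\operatorname{conv}((S\times\{0\})\cup(R\times\{1\}))$ as the only constraint set. The follower's optimal value is unchanged, $R\times\{1\}$ is a face, and the feasible points on this face form $\mathrm{IR}\times\{1\}$. Hence each corner gives a corner on a face of the same dimension.

**Corollary 1** *Let IR be nonempty and $f_1$ be quasiconcave on $T$.*

(a) *If $f_2$ is a minimum of $k$ affine functions of $(x,y)$, some optimal solution lies on a face of $T$ of dimension at most $\min\{n,k-1\}$.*

(b) *If $f_2$ is a minimum of $k$ linear fractional functions of $(x,y)$ with denominators positive on $S$, the same holds with $\min\{n,k\}$. In particular, if $f_2$ is linear fractional, some optimal solution is a vertex or lies on an edge.*

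*Both bounds are attained for all $n,k\ge1$.*

*Proof* For (a), take $g(w)=\min_iw_i$ on $\mathbb R^k$. Every value is affine, with $k(\alpha)=k$. For (b), take $g(w)=\min_iw_i/w_{k+i}$ on $\mathbb R^k\times(0,\infty)^k$. The tangent half-spaces of $K_\alpha$ are $w_i\ge\alpha w_{k+i}$, $i=1,\dots,k$. No value is thick, and none is affine because the normals vary with $\alpha$. Apply Theorem 3. □

For smooth functions, only three dimensions can occur.

**Corollary 2** *Let $g$ be quasiconcave and differentiable on a nonempty open convex set, with $\nabla g\ne0$ everywhere. Then*

$$\delta_n(g)=\begin{cases}0&\text{if $g$ is a strictly increasing function of a linear form,}\\ 1&\text{if $g$ is quasiconvex but not of that form,}\\ n&\text{if $g$ is not quasiconvex.}\end{cases}$$

*Proof* The function $g$ has no maximum, no minimum and no thick values. In particular, $\Lambda=g(W)$ and $\delta_n(g)\le n$.

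Suppose that $g$ is quasiconvex. Separating the complementary convex sets $\{g<\alpha\}$ and $K_\alpha$ gives $k(\alpha)=1$. So $\delta_n(g)\le1$, and $\delta_n(g)=0$ exactly when all values are affine. In that case the unit inner normal of $K_\alpha$ is locally constant in $\alpha$, and hence is a fixed vector $c$. Then $K_\alpha=\{w\in W:c^\top w\ge b(\alpha)\}$ with $b$ strictly increasing, and (9) gives $g(w)=b^{-1}(c^\top w)$. Conversely, all values of a function of this form are affine.

Suppose that $g$ is not quasiconvex. Then its maximum $\beta$ on some segment, with direction $e$, exceeds its values at both endpoints. Let $w$ be the last maximizer along the segment, so that $\nabla g(w)^\top e=0$. The point $w$ is a smooth boundary point of $K_\beta$ with inner normal $\nabla g(w)$. If $k(\beta)$ were finite, $K_\beta$ would coincide near $w$ with its tangent half-space. It would then contain $w+te$ for small $t>0$, contrary to the choice of $w$. Hence $k(\beta)=\infty$ and $\delta_n(g)=n$. □

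*Example 3* The counterexample in [6, Example 2] uses $g(w)=-(w-1)^2$. Here $\Lambda=(-\infty,0)$, and each of these values is affine with $k(\alpha)=2$. Thus $\delta_n(g)=1$. With this follower an edge suffices, whatever the constraints and the number of upper level variables.

*Example 4* The function $g(w)=w_1w_2$ on $(0,\infty)^2$ is quasiconcave but not quasiconvex, so $\delta_n(g)=n$. Thus a linear leader and a multiplicative follower with only two variables can have their unique optimal solution in the relative interior of an $n$-dimensional face. Under (A1), the same objective functions always have an optimal extreme point.

## 5 Conclusions

We have studied optimistic bilevel problems over polyhedra without assuming that the follower's solution is always unique. The extreme point theorem of [6] remains true when uniqueness holds at the optimal corners only. For continuous, nowhere locally constant objective functions on an open convex set, the extreme point property holds over all polytopes exactly when the leader's function is quasiconcave and the follower ranks decisions by a fixed linear form.

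For quasiconcave upper level functions and lower level functions of the form (6), Theorem 3 gives the exact dimension of the faces which may have to be examined. Edges suffice for linear fractional followers. For multiplicative followers, no bound independent of the number of upper level variables exists. Theorem 3 relies on joint quasiconcavity of $f_2$ in $(x,y)$, which is stronger than what (A2) requires. We have not obtained an exact formula for functions which are quasiconcave in $y$ only, nor have we considered the pessimistic approach.
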